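# ASYMPTOTICALLY SHARP EVALUATION BOUNDS FOR COMMON SOLUTIONS OF VARIATIONAL INCLUSION AND FIXED POINT PROBLEMS IN INFINITE-DIMENSIONAL HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a $k$-strict pseudo-contraction, $A$ an $\alpha$-inverse-strongly monotone mapping and $M$ a maximal monotone mapping on an infinite-dimensional Hilbert space. Suppose that some fixed point of $S$ within distance $R$ of the starting point solves $0\in Au+Mu$. We determine the worst-case numbers of evaluations of $S$ and of $A$ needed to find $x$ with $\|x-Sx\|\le\varepsilon$ and $\operatorname{dist}(0,Ax+Mx)\le\delta$. Put $s=(1-k)\varepsilon$ and $t=2\alpha\delta$. As $\max\{s,t\}/R\to0$, with no restriction on $s/t$, these numbers are asymptotic to $R^2/s^2$ and $R^2/(st)$. For $M=0$ they are asymptotic to $R^2/(s(s+t))$ and $R^2/(t(s+t))$. Each lower bound holds for randomized methods that know the other two operators. One deterministic method attains both counts. It requires $k,\alpha,R$ and uses one resolvent of $M$ with each evaluation of $A$.

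*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J25, 65Y20.

*Keywords:* Variational inclusion, strict pseudo-contraction, common solution, Halpern iteration, oracle complexity.

## 1. Introduction

Throughout, $H$ is a real Hilbert space. For $A:H\to H$ and a maximal monotone mapping $M:H\to2^H$, the variational inclusion asks for a point $u$ with

$$0\in Au+Mu. \tag{1.1}$$

We write $VI(H,A,M)$ for its solution set and $J_{M,\lambda}=(I+\lambda M)^{-1}$ for the resolvent. Two special cases will be important.

(1) If $M$ is the normal cone mapping $N_C$ of a nonempty closed convex set $C$, then (1.1) is the classical variational inequality on $C$.

(2) If $M=0$, then (1.1) is the equation $Au=0$.

We assume that $A$ is $\alpha$-inverse-strongly monotone with $\alpha>0$, and that $S:H\to H$ is $k$-strictly pseudo-contractive with $0\le k<1$. Thus, for all $x,y\in H$,

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,$$
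$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2 .$$

Let $F(S)$ be the fixed point set of $S$, and put $\Omega=F(S)\cap VI(H,A,M)$.

Takahashi and Toyoda [18] and Iiduka and Takahashi [6] approximated points of $\Omega$ in case (1) for nonexpansive $S$. In 2013, Liu [12] adapted the general iterative method of Marino and Xu [13] to the full problem. Liu's explicit scheme is

$$\begin{cases}u_n=J_{M,\lambda_n}(x_n-\lambda_nAx_n),\\ y_n=\beta_nu_n+(1-\beta_n)Su_n,\\ x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)y_n,\end{cases} \tag{1.2}$$

where $f$ is a contraction and $B$ is a strongly positive operator. Theorem 3.2 of [12] gives conditions for strong convergence to a point of $\Omega$, but no rate. We ask how quickly (1.2), or any other method, can produce a point $x$ with

$$\|x-Sx\|\le\varepsilon,\qquad \operatorname{dist}(0,Ax+Mx)\le\delta. \tag{1.3}$$

For one nonexpansive mapping with a fixed point within distance $R$ of the starting point, the answer is known. Sabach and Shtern [17] obtained a residual of order $1/n$ for an iteration of Halpern's type [5]. Lieder [11] and Kim [8] obtained the bound $2R/n$, and Park and Ryu [16] proved it exactly optimal among deterministic methods. Yoon and Grimmer [21] study the family of methods attaining it. For a single monotone inclusion, see Diakonikolas [4], and see Zhou [22] for finite sums. All these results control one residual.

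For common fixed points of two nonexpansive mappings, Leuştean and Pinto [10] proved that an alternating Halpern–Mann iteration brings both residuals below $\varepsilon$ in $O(\varepsilon^{-2})$ steps. Barros et al. [1] obtained rates for intersections of convex sets under Hölder error bounds, which we do not assume.

Here we treat the two tolerances separately and count the two operators separately. Suppose that $\Omega$ has a point within distance $R$ of the starting point, and put

$$s=(1-k)\varepsilon,\qquad t=2\alpha\delta,\qquad \mu=\max\{s,t\}/R. \tag{1.4}$$

For infinite-dimensional $H$, the optimal worst-case counts are as follows, up to a factor that tends to $1$ as $\mu\to0$, uniformly in $s/t$.

| | evaluations of $S$ | evaluations of $A$ | both together |
|---|---|---|---|
| arbitrary $M$, or case (1) | $\dfrac{R^2}{s^2}$ | $\dfrac{R^2}{st}$ | $\dfrac{R^2}{s^2}+\dfrac{R^2}{st}$ |
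| $M=0$ | $\dfrac{R^2}{s(s+t)}$ | $\dfrac{R^2}{t(s+t)}$ | $\dfrac{R^2}{st}$ |

In each row, one method attains all three entries. To our knowledge, this dependence on the two tolerances, the sharp constants and their simultaneous attainment are new.

The two rows behave differently. Fix $t<R$ and let $s\to0$. For $M=0$, a bounded number of evaluations of $A$ suffices. For a classical variational inequality the number must tend to infinity, even if $S$ and $C$ are known in advance.

Several ingredients come from earlier work. Chains that reveal one direction per evaluation are standard in complexity theory [15, 16]. Their extension to randomized methods by random directions and thresholds follows [3, 20]. Our method uses inner loops of unequal lengths, as in Lan's gradient sliding [9], and a correction vector similar to the control variates in [7, 14]. What we add is a choice of ending for each chain, and a weighting of the inner loops that makes the whole cycle nonexpansive with asymptotically no loss in the constants.

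## 2. Preliminaries

We translate the starting point to the origin. When a construction is applied to two inputs, $\Delta$ denotes the difference of corresponding quantities. The distance to the empty set is $+\infty$.

**Definition 2.1.** Fix $k$, $\alpha$ and $R>0$. Let $\mathcal P_0$ be the class of triples $(S,A,M)$ as above for which $\Omega$ contains a point of norm at most $R$. Let $\mathcal P_1$ be the subclass with $M=0$. A point satisfying (1.3) is an *$(\varepsilon,\delta)$-solution*.

A *deterministic method* knows $k,\alpha,R,\varepsilon,\delta$. It requests finitely many values $Sx$, $Ax$ and $J_{M,\lambda}x$, and then returns a point. Each request, and the output, may depend arbitrarily on the previous answers. A *randomized method* is a random choice of a deterministic method. Evaluation counts are worst-case over problems and random choices.

**Lemma 2.2.** ([2]) *Let $M$ be maximal monotone and $\lambda>0$. Then $J_{M,\lambda}$ is defined on all of $H$ and is firmly nonexpansive. If $A:H\to H$ is monotone and continuous, then $A+M$ is maximal monotone.*

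The next lemma is the known analysis of Halpern's iteration. We include a proof because we need inequality (2.1) without assuming that a fixed point exists.

**Lemma 2.3.** (cf. [4, 11, 16]) *Let $W$ be a nonexpansive mapping of a Hilbert space. Put $z_{j+1}=(z_1+jWz_j)/(j+1)$ and $r_j=z_j-Wz_j$. Then*

$$(j+1)\|r_j\|\le2\|z_1-Wz_j\|. \tag{2.1}$$

*If $Wp=p$ and $\|z_1-p\|\le R$, then*

$$\|r_j\|\le\frac{2R}{j},\qquad \|z_j-p\|^2-\|Wz_j-p\|^2\le\frac{R^2}{j}. \tag{2.2}$$

*Proof.* Let $E_j=j(j-1)\|r_j\|^2+2j\langle r_j,z_j-z_1\rangle$ and $d=z_{j+1}-z_j$. The recursion gives $z_j-z_1=-(j+1)d-jr_j$ and $z_{j+1}-z_1=-jd-jr_j$. Hence

$$E_{j+1}-E_j=j(j+1)\big(\|r_{j+1}-r_j\|^2-2\langle r_{j+1}-r_j,d\rangle\big)\le0,$$

because $W$ is nonexpansive. Since $E_1=0$, we get $(j-1)\|r_j\|^2\le2\langle r_j,z_1-z_j\rangle$. Adding $2\|r_j\|^2$ and using the Cauchy–Schwarz inequality gives (2.1). Moreover,

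$$0\le\|z_j-p\|^2-\|Wz_j-p\|^2=2\langle r_j,z_j-p\rangle-\|r_j\|^2\le2R\|r_j\|-j\|r_j\|^2,$$

which gives (2.2). □

**Definition 2.4.** Let $I-A$ be nonexpansive and $M$ maximal monotone. For $d\in H$, define the nonexpansive mapping

$$P_dx=J_{M,1}(x-Ax+d).$$

Given $n\ge1$ and $0<\theta\le1/4$, put

$$a_0=\theta,\qquad a_j=\frac\theta n\quad(1\le j<n),\qquad a_n=1-2\theta+\frac\theta n.$$

These weights sum to $1$. Let $b_j=a_j+\dots+a_n$ and $\ell=b_1+\dots+b_n$, so that

$$n/2\le(1-2\theta)n\le\ell\le n. \tag{2.3}$$

The *sweep of length $n$* for $(A,M)$ maps $(x,w)\in H\times H$ to $(y,v)$, where

$$u_0=x,\qquad u_j=P_{w/\ell}\,u_{j-1},\qquad y=\sum_{j=0}^na_ju_j,\qquad v=\frac1\ell\sum_{j=1}^nb_ju_j.$$

If $w\in\ell(A+M)x$, then every $u_j$ equals $x$, and so $y=v=x$.

**Lemma 2.5.** *Let $\iota=0$, or let $\iota=1$ and $M=0$. Apply the sweep to two inputs and put $V=\sum_{j=0}^na_j\|\Delta u_j-\Delta y\|^2$. Then*

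$$\|\Delta y\|^2+V+\frac\iota\ell\|\Delta w\|^2\le\|\Delta x\|^2+2\langle\Delta w,\Delta v\rangle. \tag{2.4}$$

*The distance between any two of $\Delta x,\Delta y,\Delta v$ is at most $\sqrt{3V/\theta}$.*

*Proof.* Put $d=w/\ell$ and $g=\Delta(u_{j-1}-Au_{j-1})$, so that $\|g\|\le\|\Delta u_{j-1}\|$. We have

$$\|\Delta u_j\|^2-\|\Delta u_{j-1}\|^2+\iota\|\Delta d\|^2\le2\langle\Delta d,\Delta u_j\rangle. \tag{2.5}$$

For $\iota=0$ this follows from firm nonexpansiveness, which gives $\|\Delta u_j\|^2\le\langle g+\Delta d,\Delta u_j\rangle$, together with $2\langle g,\Delta u_j\rangle\le\|g\|^2+\|\Delta u_j\|^2$. For $\iota=1$ it follows from $\Delta u_j-\Delta d=g$.

Multiply (2.5) by $b_j$ and sum. This yields (2.4), since

$$\sum_{j=1}^nb_j\big(\|\Delta u_j\|^2-\|\Delta u_{j-1}\|^2\big)=\sum_{j=0}^na_j\|\Delta u_j\|^2-\|\Delta x\|^2=\|\Delta y\|^2+V-\|\Delta x\|^2.$$

For $j\ge1$ we have $b_j/\ell\le2/n\le2a_j/\theta$. By convexity,

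$$\theta\|\Delta x-\Delta y\|^2+\frac\theta2\|\Delta v-\Delta y\|^2\le V.$$

The last assertion follows from this and from $\|a+b\|^2\le3\|a\|^2+\frac32\|b\|^2$. □

## 3. Main Results

In this section $\iota\in\{0,1\}$ and $\varepsilon,\delta>0$. With the notation (1.4), put

$$L_S=\frac{R^2}{s(s+\iota t)},\qquad L_A=\frac{R^2}{t(s+\iota t)}.$$

Expanding squares shows that $S$ is $k$-strictly pseudo-contractive exactly when $kI+(1-k)S$ is nonexpansive. Likewise, $A$ is $\alpha$-inverse-strongly monotone exactly when $I-2\alpha A$ is nonexpansive. The invertible substitution

$$(S,A,M)\longmapsto\big(kI+(1-k)S,\ 2\alpha A,\ 2\alpha M\big)$$

preserves $\Omega$, the two special cases and all evaluation counts. In the proofs and in the description of the method, we therefore assume that $k=0$ and $\alpha=1/2$. Then $S$ and $I-A$ are nonexpansive, and the tolerances are $s$ and $t$.

**Theorem 3.1.** *Let $H$ be infinite-dimensional, $\mu<1$ and $p_0>0$. Suppose that a randomized method returns an $(\varepsilon,\delta)$-solution with probability at least $p_0$ on every problem in $\mathcal P_\iota$. Let $N_S$, $N_A$ and $N$ be its worst-case numbers of evaluations of $S$, of $A$, and of both together. Then*

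$$N_S+1\ge L_S,\qquad N_A+1\ge\chi L_A,\qquad N+1\ge\chi(L_S+L_A), \tag{3.1}$$

*where $\chi=(1-\mu^{2/3})^3$ if $\iota=0$, and $\chi=1$ if $\iota=1$. Each bound remains valid if the operators not counted in it are disclosed to the method. For $\iota=0$, the bounds already hold for problems in which $M$ is a normal cone mapping.*

*Proof.* Suppose that one of the bounds fails. Then the method makes at most $n-1$ counted evaluations, where the integer $n\ge1$ is smaller than the corresponding right-hand side. We construct a finite family of problems on which its average success probability is less than $p_0$.

*Step 1. A hidden chain.* Write $H=H_1\oplus H_2\oplus\mathbb R$, with $H_1$ and $H_2$ infinite-dimensional, and denote points by $X=(x,z,y)$. Let $D$ be a large integer. Divide $nD$ orthonormal vectors of $H_1$ into sets $E_1,\dots,E_n$ of size $D$, and take an orthonormal set $E_{n+1}\subset H_2$ of size $D$. Choose $e_j\in E_j$ independently and uniformly.

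Let $Q$ be the projection onto the closed ball of radius $R$ about the origin. For numbers $c,\omega>0$, which will not depend on $D$, define

$$\xi_j=\max\{\langle Qx,e_j\rangle-\omega,0\}\quad(j\le n),\qquad \xi_{n+1}=\max\{\langle Qz,e_{n+1}\rangle-\omega,0\},$$

$$\Phi x=(c+n\omega)e_1+\sum_{j=1}^{n-1}\xi_je_{j+1},\qquad \bar x=\sum_{j=1}^n\big(c+(n+1-j)\omega\big)e_j.$$

By Bessel's inequality,

$$\|\Delta\Phi x\|^2+|\Delta\xi_n|^2\le\|\Delta x\|^2,\qquad|\Delta\xi_{n+1}|\le\|\Delta z\|. \tag{3.2}$$

We shall always arrange that $n(c+n\omega)^2\le R^2$. Then $\|\bar x\|\le R$, $\Phi\bar x=\bar x$, and $\xi_n=c$ at $\bar x$. For every angle $\varphi$, the mapping

$$U_\varphi X=\big(\Phi x,\ z,\ y\cos\varphi+(c-\xi_n)\sin\varphi\big)$$

is nonexpansive by (3.2), and it fixes every point $(\bar x,z,0)$.

Call $X$ *blind* if $\xi_n=\xi_{n+1}=0$. In Steps 2 and 3 we build problems for which no blind point is an $(s,t)$-solution. Step 4 shows that the output is blind with high probability.

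*Step 2. The bounds for $\iota=1$, and the first bound for $\iota=0$.* Suppose that $r>0$, $r'\ge0$ and $nr(r+r')<R^2$. Choose $c$ with $r(r+r')<c^2<R^2/n$, and then $\omega$ sufficiently small. Let $(\cos\varphi,\sin\varphi)$ be a positive multiple of $(r'/2,c)$. If $X$ is blind and $2|y|\le r'$, the last coordinate of $U_\varphi X-X$ is

$$c\sin\varphi-(1-\cos\varphi)y\ge\sqrt{c^2+r'^2/4}-r'/2>r. \tag{3.3}$$

We apply this in three ways.

- If $\iota=0$ and only $S$ is counted, take $(r,r')=(s,0)$, $S=U_\varphi$, $A=0$ and $M=N_{\{y=0\}}$.
- If $\iota=1$ and only $S$ is counted, take $(r,r')=(s,t)$, $S=U_\varphi$ and $AX=(0,0,2y)$.
- If $\iota=1$ and only $A$ is counted, take $(r,r')=(t,s)$, $A=I-U_\varphi$ and $SX=(x,z,-y)$.

In each case $(\bar x,0,0)\in\Omega$. One of the two required residual bounds forces $2|y|\le r'$, and at a blind point (3.3) then violates the other.

If $\iota=1$ and both operators are counted, then $n<R^2/(st)$. Choose $st<c^2<R^2/n$ and a sufficiently small $\omega$. Put

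$$\cos\varphi=\frac{t-s}{s+t},\qquad\sin\varphi=\frac{2\sqrt{st}}{s+t},\qquad S=U_\varphi,\qquad A=I-U_{\varphi+\pi}.$$

Again $(\bar x,0,0)\in\Omega$. At a blind $(s,t)$-solution, the number $g=y\cos\varphi+c\sin\varphi$ would satisfy $|g-y|\le s$ and $|g+y|\le t$. Hence

$$2c\sqrt{st}=t(g-y)+s(g+y)\le2st,$$

which contradicts $c^2>st$.

*Step 3. The remaining bounds for $\iota=0$.* Put $h=s/2$ if only $A$ is counted, and $h=s^2/(2(s+t))$ if both operators are counted. In either case $2h\le s$ and $n<\chi R^2/(2ht)$.

Let $\zeta=R\mu^{1/3}$, so that $t$ and $2h$ are at most $\mu^{2/3}\zeta$. For $t\le t'<\zeta$ and $0\le\omega<\zeta$, define $m,c>0$ by

$$m=\frac{ht'}{\zeta-t'},\qquad c^2+(\zeta-\omega)^2=(\zeta+m)^2. \tag{3.4}$$

Then $c^2\ge2m\zeta\ge2ht$. When $t'=t$ and $\omega=0$, we also have

$$c^2=2m\zeta+m^2\le2ht\left(\frac1{1-\mu^{2/3}}+\frac{\mu^{4/3}}{4(1-\mu^{2/3})^2}\right)\le\frac{2ht}{(1-\mu^{2/3})^2},$$

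and therefore $nc^2+\zeta^2<R^2$. By continuity we can fix $t'>t$ and $\omega>0$ with $n(c+n\omega)^2+\zeta^2<R^2$. Define

$$AX=\left(x-\Phi x,\ \ z-\frac{c\,\xi_n+(\zeta-\omega)\xi_{n+1}}{\zeta+m}\,e_{n+1},\ \ t'\right),$$

$$C=\{X:\ m(\|z\|-\zeta)\le t'y\},\qquad M=N_C.$$

By (3.2) and (3.4), $I-A$ is nonexpansive. The set $C$ is closed and convex, and it does not depend on the vectors $e_j$. The point $p=(\bar x,\zeta e_{n+1},0)$ lies in $C$, has norm at most $R$, and satisfies

$$-Ap=(0,me_{n+1},-t')\in N_C(p).$$

Thus $p\in VI(H,A,M)$.

Let $X\in C$ be blind, and suppose that $\|AX+v\|\le t$ for some $v\in N_C(X)$. Since $t'>t$, we have $v\ne0$. So $X$ is a boundary point of $C$, and $t'y=m(\|z\|-\zeta)$. Since $(x,0,y)\in C$, we also have $\langle v,(0,z,0)\rangle\ge0$. The middle coordinate of $AX$ is $z$, so

$$\|z\|^2\le\langle AX+v,(0,z,0)\rangle\le t\|z\|.$$

It follows that

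$$y\le-\frac{m(\zeta-t)}{t'}<-h. \tag{3.5}$$

If only $A$ is counted, take $SX=(x,z,-y)$. Then $Sp=p$, and (3.5) gives $\|X-SX\|>s$.

If both operators are counted, take $S=U_\varphi$ with $(\cos\varphi,\sin\varphi)$ a positive multiple of $(-h,c)$. Again $Sp=p$. In this case $c^2\ge2ht=s^2-2sh$. By (3.5), the last coordinate of $SX-X$ is

$$c\sin\varphi-(1-\cos\varphi)y>h+\sqrt{h^2+c^2}\ge s.$$

So in both cases no blind point is an $(s,t)$-solution.

*Step 4. The output is usually blind.* In every family above, the uncounted operators do not depend on $e_1,\dots,e_{n+1}$, so they may be disclosed. For $i\le n$, call a point *$i$-blind* if $\xi_j=0$ for all $j\ge i$. Setting these $\xi_j$ equal to zero in the formula for a counted operator gives a truncated formula that involves only $e_1,\dots,e_i$. It is correct at every $i$-blind point.

Fix the random choice of the method. By adding unused requests, we may assume that it makes exactly $n-1$ counted evaluations. Simulate it, answering the $i$th counted request with the $i$th truncated formula. Let $X_1,\dots,X_{n-1}$ be the points of these requests, and let $X_n$ be the output. Any point that the simulation fails to define is taken to be $0$.

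The point $X_i$ depends only on $e_1,\dots,e_{i-1}$. For $j\ge i$, Bessel's inequality shows that at most $R^2/\omega^2$ of the $D$ choices of $e_j$ make $\xi_j$ positive at $X_i$. Hence, outside an event of probability at most

$$\frac{n(n+1)R^2}{D\omega^2}, \tag{3.6}$$

every $X_i$ is $i$-blind. In that case the true run agrees with the simulation, by induction on $i$, and its output is blind.

Averaging over the random choice of the method, we find a problem in the family on which the success probability is at most (3.6). For large $D$ this is less than $p_0$, a contradiction. □

We now describe a method that attains these bounds. Put

$$(A_1,M_1,t_1)=(A,M,t),\qquad(A_2,M_2,t_2)=(I-S,0,s),\qquad G_j=A_j+M_j.$$

Let $i=2$ if $\iota=1$ and $s<t$, and let $i=1$ otherwise. Write $i'$ for the other index, and put $\bar s=s+\iota t$. Then

$$M_{i'}=0,\qquad t_{i'}\ge\bar s/2. \tag{3.7}$$

Fix $0<\theta\le1/4$ and positive integers $n_1,n_2,K$. Let $\Sigma_j$ be the sweep of length $n_j$ for $(A_j,M_j)$, and let $\ell_j$ be its number $\ell$. With $\kappa=\theta/6$, define $W$ on $H\times H$ by

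$$\begin{cases}(y_1,v_1)=\Sigma_1(x,w),\\ (y_2,v_2)=\Sigma_2(y_1,-w),\\ W(x,w)=\big(y_2,\ w-\kappa(v_1-v_2)\big).\end{cases} \tag{3.8}$$

Starting from $z_1=(0,0)$, compute

$$z_{j+1}=\frac j{j+1}Wz_j\qquad(1\le j<K). \tag{3.9}$$

Write $z_K=(x,w)$, $w_1=w$ and $w_2=-w$. Let $P$ be the mapping $P_{w_i/\ell_i}$ for the pair $(A_i,M_i)$. The output $u$ is given by

$$h_1=x,\qquad h_{j+1}=\frac{x+jPh_j}{j+1}\quad(1\le j<n_i),\qquad u=Ph_{n_i}. \tag{3.10}$$

The method evaluates $A$ and the resolvent at most $Kn_1$ times each, and $S$ at most $Kn_2$ times.

**Theorem 3.2.** *There is an absolute constant $C_0$ with the following property. Let $H$ be any real Hilbert space and let $\mu<1$. One can choose $\theta,n_1,n_2,K$, depending only on $\iota,s,t,R$, so that the method (3.8)–(3.10) returns an $(\varepsilon,\delta)$-solution of every problem in $\mathcal P_\iota$, with*

$$N_S\le(1+C_0\mu^{1/4})L_S,\qquad N_A\le(1+C_0\mu^{1/4})L_A.$$

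*Proof.* Give $H\times H$ the Hilbert norm defined by $\|(x,w)\|_\kappa^2=\|x\|^2+\|w\|^2/\kappa$, and put $\nu=\iota/\ell_1+1/\ell_2$.

*Step 1. The mapping $W$ is nonexpansive.* Apply (3.8) to two inputs. Use Lemma 2.5 for the first sweep with the given $\iota$, and for the second with $\iota=1$. Adding the results gives

$$\|\Delta y_2\|^2+V_1+V_2+\nu\|\Delta w\|^2\le\|\Delta x\|^2+2\langle\Delta w,\Delta v_1-\Delta v_2\rangle.$$

The second sweep starts at $y_1$, so the last part of that lemma gives

$$\kappa\|\Delta v_1-\Delta v_2\|^2\le2\kappa\|\Delta v_1-\Delta y_1\|^2+2\kappa\|\Delta y_1-\Delta v_2\|^2\le V_1+V_2.$$

Expanding the second component of $W$, we obtain

$$\|\Delta W(x,w)\|_\kappa^2+\nu\|\Delta w\|^2\le\|\Delta(x,w)\|_\kappa^2. \tag{3.11}$$

Take $p\in\Omega$ with $\|p\|\le R$. Then $W(p,0)=(p,0)$. From now on $(x,w)=z_K$, and $y_j,v_j$ are the corresponding vectors in (3.8). Lemma 2.3 and (3.11) give

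$$\nu\|w\|^2\le\frac{R^2}K,\qquad \eta:=\big(\|x-y_2\|^2+\kappa\|v_1-v_2\|^2\big)^{1/2}\le\frac{2R}K. \tag{3.12}$$

*Step 2. The pair $(x,w_j)$ is close to the graph of $\ell_jG_j$.* Put $\sigma=30\eta\theta^{-3/2}$. We claim that for $j=1,2$ there are $q_j\in H$ and $g_j\in\ell_jG_jq_j$ such that

$$\|q_j-x\|\le3\sigma,\qquad\|g_j-w_j\|\le2\sigma. \tag{3.13}$$

The constants here do not depend on $n_1$ or $n_2$. This is what allows an arbitrary ratio $s/t$.

Let $x_1=x$ and $x_2=y_1$ be the starting points of the two sweeps. By Lemma 2.2, we can choose $q_j$ and $g_j\in\ell_jG_jq_j$ with

$$q_j+g_j=v_j+w_j+x_j-y_j. \tag{3.14}$$

Compare the sweep from $(x_j,w_j)$ with the constant sweep from $(q_j,g_j)$. Let $V_j$ now denote the quantity in Lemma 2.5 for this comparison. Then

$$\|y_j-q_j\|^2+V_j\le\|x_j-q_j\|^2+2\langle w_j-g_j,v_j-q_j\rangle.$$

Substituting (3.14) turns this into

$$V_j+2\|v_j-q_j\|^2\le\|x_j-v_j\|^2-\|y_j-v_j\|^2. \tag{3.15}$$

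Put $\rho=\sqrt{3(V_1+V_2)/\theta}$. For each $j$, the mutual distances of $x_j,y_j,v_j$ are at most $\rho$. Adding the two inequalities (3.15), we get

$$\begin{aligned}\frac{\theta\rho^2}3+2\sum_{j=1}^2\|v_j-q_j\|^2&\le\big(\|x-v_1\|^2-\|y_2-v_2\|^2\big)+\big(\|y_1-v_2\|^2-\|y_1-v_1\|^2\big)\\&\le2\rho\big(\|x-y_2\|+2\|v_1-v_2\|\big)\\&\le2\rho\eta\sqrt{1+24/\theta}\ \le\ \frac{\theta\rho\sigma}3.\end{aligned}$$

Hence $\rho\le\sigma$ and $\|v_j-q_j\|\le\sigma$. Since $\|x-v_1\|\le\rho$ and $\|x-v_2\|\le2\rho$, the first inequality in (3.13) follows. The second follows from (3.14).

*Step 3. The residuals of the output.* We have $q_i=P_{g_i/\ell_i}q_i$. The resolvent is nonexpansive, so (3.13) and (2.3) give

$$\|Pq_i-q_i\|\le2\sigma/\ell_i\le4\sigma/n_i.$$

Induction in (3.10) now yields $\|Ph_j-q_i\|\le3\sigma+4j\sigma/n_i$. In particular $\|u-q_i\|\le7\sigma$, and so $\|u-x\|\le10\sigma$. By (2.1),

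$$\|h_{n_i}-u\|\le20\sigma/\ell_i.$$

The definition of the resolvent gives

$$\frac{w_i}{\ell_i}+(I-A_i)h_{n_i}-(I-A_i)u\in G_iu.$$

Since $I-A_i$ is nonexpansive, we conclude that

$$\operatorname{dist}(0,G_iu)\le\frac{\|w\|+20\sigma}{\ell_i}. \tag{3.16}$$

By (3.7), $G_{i'}$ is single-valued and $2$-Lipschitz. Since $\|u-q_{i'}\|\le13\sigma$, we also have

$$\|G_{i'}u\|\le\frac{\|w\|+2\sigma}{\ell_{i'}}+26\sigma. \tag{3.17}$$

*Step 4. The parameters.* First let $\mu\le\mu_0$, where $\mu_0\le4^{-4}$ is a sufficiently small positive absolute constant. Choose

$$\theta=\mu^{1/4},\qquad\tau=R\theta^3,\qquad n_j=\left\lceil\frac{\tau}{(1-2\theta)t_j}\right\rceil,\qquad K=\left\lceil\frac{(1+5\theta)R^2}{(1-\theta)^2\tau\bar s}\right\rceil.$$

Since $t_j\le\theta\tau$, inequality (2.3) gives

$$1\le\frac\tau{t_j}\le\ell_j\le n_j\le(1+5\theta)\frac\tau{t_j}.$$

Thus $\nu\ge\bar s/((1+5\theta)\tau)$. From (3.12) we obtain

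$$\|w\|\le(1-\theta)\tau,\qquad\eta\le2\theta^3\bar s,\qquad\sigma\le60\theta^{3/2}\bar s.$$

If $\mu_0$ is small enough, then

$$28\sigma\le\theta\bar s/2\le\theta t_{i'}\le\theta\tau.$$

Now (3.16) gives $\operatorname{dist}(0,G_iu)\le\tau/\ell_i\le t_i$. Similarly, (3.17) gives $\|G_{i'}u\|\le(1-\theta)t_{i'}+28\sigma\le t_{i'}$. Hence $u$ is an $(s,t)$-solution.

Since $R^2/(\tau\bar s)\ge1/(2\theta^7)$, the rounding in $K$ costs a factor of at most $1+2\theta^7$. Therefore

$$Kn_j\le\big(1+O(\theta)\big)\frac{R^2}{t_j\bar s}\qquad(j=1,2),$$

with an absolute implied constant. These are the required bounds.

For $\mu_0<\mu<1$, apply this construction with the tolerances $\mu_0s$ and $\mu_0t$. The additional factor $\mu_0^{-2}$ is absorbed by enlarging $C_0$. □

We can now identify the power rates that can be obtained from the scheme of [12].

**Corollary 3.3.** *Let $H$ be infinite-dimensional, fix $k,\alpha,R$, and let $a,b>0$. The following are equivalent.*

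(i) *There is a constant $C_1$ such that, for every $n$, some deterministic method with at most $n$ evaluations of each of $S$ and $A$ returns a $(C_1n^{-a},C_1n^{-b})$-solution of every problem in $\mathcal P_0$.*

(ii) *Statement* (i) *holds with the output $u_n$ of the scheme (1.2), for parameters that satisfy the conditions of [12, Theorem 3.2] and may depend on the horizon $n$.*

(iii) *$a\le1/2$ and $a+b\le1$.*

*Proof.* Clearly (ii) implies (i). The first two bounds in (3.1) show that (i) implies (iii).

Assume (iii) and put $r=\frac12n^{2a-1}\le\frac12$. In the normalized setting take

$$x_1=0,\quad B=I,\quad f=0,\quad\gamma=1,\quad\alpha_j=\frac1{j+1},\quad\beta_j=1-r,\quad\lambda_j=\frac12.$$

These choices satisfy the conditions of [12], and (1.2) becomes the iteration of Lemma 2.3 for the nonexpansive mapping $x_j\mapsto y_j$. For $p\in\Omega$,

$$\|y_n-p\|^2\le\|x_n-p\|^2-r(1-r)\|u_n-Su_n\|^2.$$

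Hence (2.2) gives $\|u_n-Su_n\|\le2Rn^{-a}$ and

$$\|x_n-u_n\|\le\|x_n-y_n\|+r\|u_n-Su_n\|\le3Rn^{a-1}.$$

The vector $2\big[(I-\frac12A)x_n-(I-\frac12A)u_n\big]$ belongs to $Au_n+Mu_n$, and its norm is at most $6Rn^{a-1}\le6Rn^{-b}$. This proves (ii). □

**Remark 3.4.** For infinite-dimensional $H$ and $\mu\to0$, Theorems 3.1 and 3.2 compare with earlier results as follows.

(1) The scheme (1.2) evaluates $S$ and $A$ equally often. By Corollary 3.3, no method improves its exponents on $\mathcal P_0$ under equal budgets. However, for every choice of its parameters, one of its two counts exceeds the optimal one by a factor of at least $(1-o(1))\max\{s/t,t/s\}$. The method of Theorem 3.2 removes this factor.

(2) Take $M=0$ and $A=I-T$, with $S$ and $T$ nonexpansive. Finding $x$ with $\|x-Sx\|\le s$ and $\|x-Tx\|\le t$ costs $(1+o(1))R^2/(st)$ evaluations in total. This is the counterpart for two mappings of the sharp bound in [16]. In Hilbert spaces it refines the order $\varepsilon^{-2}$ of [10] to unequal tolerances and the optimal constant.

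(3) One may instead measure the inclusion by the residual $\|\tilde Ax\|$, where $\tilde A=\big(I-J_{M,2\alpha}(I-2\alpha A)\big)/(2\alpha)$. Then the counts for $\iota=1$ are asymptotically sharp on the whole class $\mathcal P_0$. Indeed, $\tilde A$ is $\alpha$-inverse-strongly monotone with zero set $VI(H,A,M)$, so Theorem 3.2 applies to $(S,\tilde A,0)$. The lower bounds apply because $\tilde A=A$ when $M=0$.

**Remark 3.5.** The outer iteration retains strong convergence. If $W(x,w)=(x,w)$, then (3.11) gives $w=0$, and (3.13) with $\sigma=0$ gives $x\in\Omega$. Thus $F(W)=\Omega\times\{0\}$. Wittmann [19] proved that the iteration of Lemma 2.3 converges strongly to the fixed point nearest to $z_1$, whenever a fixed point exists. Hence (3.9), continued indefinitely, converges strongly to $(q,0)$, where $q$ is the point of $\Omega$ of least norm.

**Remark 3.6.** We do not claim that the number of resolvent evaluations is optimal, and we have not optimized $C_0$ or the exponent $1/4$. The lower bounds require arbitrarily many orthogonal directions, so they make no assertion about a fixed finite dimension.

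## References

[1] P. Barros, V. Guigues, R. Behling and L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451 (2026).

[2] H. Bauschke and P. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham (2017).

[3] Y. Carmon, J. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., **184** (2020), 71-120.

[4] J. Diakonikolas, *Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities*, Proc. COLT (2020), arXiv:2002.08872.

[5] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73** (1967), 957-961.

[6] H. Iiduka and W. Takahashi, *Strong convergence theorems for nonexpansive mappings and inverse-strongly monotone mappings*, Nonlinear Anal., **61** (2005), 341-350.

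[7] S. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich and A. Suresh, *SCAFFOLD: Stochastic controlled averaging for federated learning*, Proc. ICML (2020).

[8] D. Kim, *Accelerated proximal point method for maximally monotone operators*, Math. Program., **190** (2021), 57-87.

[9] G. Lan, *Gradient sliding for composite optimization*, Math. Program., **159** (2016), 201-235.

[10] L. Leuştean and P. Pinto, *Rates of asymptotic regularity for the alternating Halpern–Mann iteration*, Optim. Lett., **18** (2024), 529-543.

[11] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett., **15** (2021), 405-418.

[12] Y. Liu, *A general iterative method for variational inclusion problems and fixed point problems in Hilbert spaces*, Nonlinear Funct. Anal. Appl., **18** (2013), 67-83.

[13] G. Marino and H. Xu, *A general iterative method for nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., **318** (2006), 43-52.

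[14] K. Mishchenko, G. Malinovsky, S. Stich and P. Richtárik, *ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!*, Proc. ICML (2022).

[15] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York (1983).

[16] J. Park and E. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proc. ICML (2022), arXiv:2201.11413.

[17] S. Sabach and S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM J. Optim., **27** (2017), 640-660.

[18] W. Takahashi and M. Toyoda, *Weak convergence theorems for nonexpansive mappings and monotone mappings*, J. Optim. Theory Appl., **118** (2003), 417-428.

[19] R. Wittmann, *Approximation of fixed points of nonexpansive mappings*, Arch. Math., **58** (1992), 486-491.

[20] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Adv. Neural Inf. Process. Syst., **29** (2016).

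[21] T. Yoon and B. Grimmer, *A theory of composition and duality of extremal optimal fixed-point algorithms*, arXiv:2605.02231 (2026).

[22] Q. Zhou, *Optimal oracle complexity for finite-sum monotone inclusions*, arXiv:2610.05038 (2026).
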